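\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TE}{\mathrm{TE}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Optimal regret and tracking error without strong convexity]{Optimal regret and tracking error for time-varying composite optimization without strong convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately first-order methods can follow a convex composite problem that depends smoothly on time but is not strongly convex. The problem is sampled $T$ times on a unit time interval, and one gradient is evaluated per sample. If the gradient has $p\ge2$ bounded time derivatives, the best dimension-free rates are as follows. (i) The tracking error is of order $T^{-2p/(2p+1)}$. (ii) From an optimal initial point, the dynamic regret is of order $\min\{1,\Sigma^{2/3}T^{-1/3}\}$, where $\Sigma\ge4$ bounds the path length of the minimizers. Online proximal mirror descent guarantees only $O(\Sigma)$. Our algorithms use Bregman proximal steps and tolerate errors in the gradient and in the proximal operator. The matching lower bounds hold for all randomized algorithms, and the one in (ii) holds even for costs that are affine in time.
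\end{abstract}

\maketitle

\section{Introduction}

Many tasks in estimation, control and signal processing are optimization problems whose data change while they are being solved \cite{DSBM,SDPLG}. Often there is time for only one gradient evaluation before the next sample arrives. A standard model is
\[
\min_{x\in\Omega\subset\R^n} f_k(x):=g_k(x)+h_k(x),\qquad k=0,1,\dots,T,
\]
with $g_k$ smooth and convex and $h_k$ a convex regularizer. Let $x_k^*$ be a minimizer of $f_k$, and write $F_k=f_k-f_k(x_k^*)$. The decisions $x_k$ are judged by the dynamic regret and by the tracking error after a transient:
\[
R_T:=\sum_{k=1}^T F_k(x_k),\qquad \TE_T:=\max_{T/2\le k\le T}F_k(x_k).
\]

Choi, Lee and Yun \cite{CLY} studied the inexact online proximal mirror descent
\begin{equation}\label{md}
x_k\approx_{\epsilon_k}\argmin_{x\in\Omega}\Big\{h_k(x)+\langle\nabla g_k(x_{k-1})+e_k,x\rangle+\frac1\lambda V_\omega(x,x_{k-1})\Big\}.
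\end{equation}
Here $V_\omega$ is a Bregman divergence, $e_k$ is a gradient error, and $\approx_{\epsilon_k}$ denotes a point of $\Omega$ within distance $\epsilon_k$ of the exact minimizer. On a bounded domain they obtained
\begin{equation}\label{cly}
R_T=O(1+\Sigma_T+E_T+P_T),
\end{equation}
where $\Sigma_T=\sum_{k=1}^T\|x_k^*-x_{k-1}^*\|$, $E_T=\sum_{k=1}^T\|e_k\|$ and $P_T=\sum_{k=1}^T\epsilon_k$. This removed a term $O(T)$ from an estimate in \cite{ASD}. The bounds of \cite{ZZZZ}, which exploit slow variation of the gradients, are also at least of order $1+\Sigma_T$. The path length can be replaced by the variation of the function values if a full minimization problem is solved in every round \cite{JRSS,CO}.

In applications the losses are usually samples $f_k=f(\cdot,k/T)$ of a cost that is smooth in time, and one wants to know what faster sampling gains. For smooth strongly convex costs, prediction-correction methods follow the minimizer within distance $O(T^{-2})$ \cite{SMKLR}. Higher-order prediction gives $O(T^{-p})$ along a trajectory with $p$ bounded derivatives, provided the correction step converges linearly \cite{KMT1}; see also \cite{BCS}.

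Without strong convexity these arguments break down. Corrections converge only sublinearly, and smoothness of the cost does not pass to the minimizers, which may jump arbitrarily often. In particular, smoothness in time gives no control of $\Sigma_T$ in \eqref{cly}. Per-round guarantees in this case were obtained by regularization in \cite{MBD} and for an accelerated proximal gradient method in \cite{KMT2}. To our knowledge, the best rates under higher-order smoothness in time were not known.

We find these rates for both performance measures. Suppose that $\nabla g(x,t)$ has $p\ge2$ bounded derivatives in $t$.
\begin{itemize}
\item A momentum version of \eqref{md} has bounded regret \emph{however the minimizers move}. If their path length is bounded and the initial point is optimal, its total regret tends to zero like $T^{-1/3}$.
\item A method that computes the future solution path on an adaptive time grid has tracking error $O(T^{-2p/(2p+1)})$. With only one time derivative, no method can do better than $T^{-2/3}$.
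\item These rates are optimal. Thus every further derivative improves the tracking error, but never beyond order $T^{-1}$, and derivatives beyond the second do not improve the regret.
\end{itemize}
Table \ref{tab} compares the results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Bounds for exact computations. In \cite{SMKLR,KMT1} the error is a distance. The regret in this paper is for an optimal initial point and $\Sigma_T\le\Sigma$, $\Sigma\ge4$.}\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
Ref. & Cost & Measure & Bound\\ \hline
\cite{ASD} & convex & regret & $O(1+T+\Sigma_T)$\\
\cite{CLY} & convex & regret & $O(1+\Sigma_T)$\\
This paper & convex, $C^2$ in time & regret & $\Theta(\min\{1,\Sigma^{2/3}T^{-1/3}\})$\\ \hline
\cite{SMKLR} & strongly convex & tracking & $O(T^{-2})$\\
\cite{KMT1} & $C^p$ trajectory, linear correction & tracking & $O(T^{-p})$\\
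This paper & convex, $C^p$ in time & tracking & $\Theta(T^{-2p/(2p+1)})$\\ \hline
\end{tabular}
\end{table}

Several ingredients are borrowed. The accelerated step is that of Auslender and Teboulle \cite{AT,Ts}, and the fact that gradient errors need not accumulate on a bounded domain goes back to d'Aspremont \cite{dA}. Extrapolation of costs is used in \cite{BCS}, and accelerated runs on a frozen loss in \cite{MBD}. It is known that a concavely parameterized problem has an $\varepsilon$-accurate solution path with $O(\varepsilon^{-1/2})$ pieces \cite{GLMS,MY}, and our bisection is related to the sandwich algorithm \cite{Ro}. Our hard instance is assembled from max-type functions of Nemirovski and Yudin \cite{NY}, smoothed in the spirit of \cite{GN} and randomly rotated as in \cite{WS}.

Section 2 contains the assumptions, the algorithms and the theorems. Section 3 collects the basic estimates, and Section 4 proves the theorems. Section 5 gives two examples.

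\section{Main results}

All norms are Euclidean. We use the following hypotheses.

\medskip\noindent{\bf Assumption 1.} The set $\Omega$ is compact and convex, with diameter $D$. Each $g_k$ is convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla g_k\|\le G$ on $\Omega$. Each $h_k$ is convex and $B$-Lipschitz.

\medskip\noindent{\bf Assumption 2.} The function $\omega$ is $\sigma_\omega$-strongly convex with a $G_\omega$-Lipschitz gradient, and $V_\omega(x,y)=\omega(x)-\omega(y)-\langle\nabla\omega(y),x-y\rangle$.

\medskip\noindent{\bf Assumption 3} (order $p$){\bf .} We have $h_k=h$ and $g_k=g(\cdot,k/T)$, where $g(\cdot,t)$ satisfies Assumption 1 for all $t\in[0,1]$. For $x\in\Omega$ the map $t\mapsto\nabla g(x,t)$ is $C^p$, and
\[
\|\partial_t^j\nabla g(x,t)\|\le K,\qquad 1\le j\le p.
\]

Assumptions 1 and 2 are always in force. We put
\[
\bar L=L/\sigma_\omega,\qquad \kappa=G_\omega/\sigma_\omega,\qquad M=G+B+2\kappa LD.
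\]
Constants in $O(\cdot)$ depend only on the constants in the assumptions and on $p$, never on $n$.

Our first algorithm has an integer parameter $m\ge1$. Starting from $v_0=x_0\in\Omega$, with $\theta_k=\max\{2/(k+1),1/m\}$, it computes
\begin{equation}\label{alg}
\begin{split}
y_k&=(1-\theta_k)x_{k-1}+\theta_kv_{k-1},\\
v_k&\approx_{\epsilon_k}\argmin_{v\in\Omega}\big\{h_k(v)+\langle\nabla g_k(y_k)+e_k,v\rangle+\theta_k\bar LV_\omega(v,v_{k-1})\big\},\\
x_k&=(1-\theta_k)x_{k-1}+\theta_kv_k.
\end{split}
\end{equation}
For $m=1$ this is \eqref{md} with $\lambda=\sigma_\omega/L$. Its regret is governed by the \emph{second variation}
\begin{equation}\label{W}
W_T:=\sum_{k=0}^T\osc(f_{k+1}-2f_k+f_{k-1}),\qquad \osc\psi:=\sup_\Omega\psi-\inf_\Omega\psi,
\end{equation}
where $f_k:=f_0$ for $k<0$ and $f_k:=f_T$ for $k>T$.

\begin{theorem}[Dynamic regret]\label{thm1}
For every $m\ge1$, the algorithm \eqref{alg} satisfies
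\begin{equation}\label{reg}
\begin{split}
R_T\le{}&3\kappa L\|x_0-x_0^*\|^2+24m^2W_T\\
&+\frac{\kappa LD}{m}\Big(D+2\min\Big\{\Sigma_T,\frac{DT}{m}\Big\}\Big)+6(DE_T+MP_T).
\end{split}
\end{equation}
Suppose also that Assumption 3 holds with $p=2$, and that $\Sigma_T\le\Sigma$ for some $\Sigma\in[1,\infty]$. Then $m=\lceil\min\{(\Sigma T)^{1/3},T^{1/2}\}\rceil$ gives
\begin{equation}\label{reg2}
R_T=O\big(\|x_0-x_0^*\|^2+\min\{1,\Sigma^{2/3}T^{-1/3}\}+E_T+P_T\big).
\end{equation}
\end{theorem}

The choice $\Sigma=\infty$ requires no information on the minimizers. It gives \eqref{cly} with the term $\Sigma_T$ deleted.

A small regret still allows short periods of large error, during which the minimizer jumps many times. Our second algorithm prepares for such periods in advance. Under Assumption 3 with $p\ge2$, write $f(x,t)=g(x,t)+h(x)$ and set
\begin{equation}\label{par}
m=\big\lceil T^{\frac{p}{2p+1}}\big\rceil,\qquad J=\big\lceil T^{\frac{p-1}{2p+1}}\big\rceil,\qquad Q=9pJm,\qquad H=Q/T.
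\end{equation}
We play $x_0$ in the first $pQ$ rounds. For each $l\ge p$ with $lQ<T$, the rounds $(l-1)Q<k\le lQ$ are used to plan the decisions for the next window $\mathcal W=[lH,\min\{(l+1)H,1\}]$, as follows.

\begin{itemize}
\item \emph{Predict.} To obtain a predicted gradient $\widehat G(y,t)$ for $t\in\mathcal W$, evaluate $\nabla g(y,\cdot)$ at $p$ times $t_1,\dots,t_p$, one per round, and take the value at $t$ of the interpolating polynomial. In the \emph{current} version, the $t_i$ are the times of these $p$ consecutive rounds. In the \emph{stored} version, $t_i=(l-i)H$, so $p$ past losses are kept.
\item \emph{Solve.} For a node $t\in\mathcal W$, run $m$ steps of \eqref{alg} from $x_0$ on the fixed loss $f(\cdot,t)$, using $\theta_j=2/(j+1)$ and the gradients $\widehat G(\cdot,t)$. Call the result $X_t$.
\item \emph{Test.} For an interval $I=[\alpha,\beta]$ with solved endpoints, compute
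\begin{equation}\label{test}
X_I=\tfrac12(X_\alpha+X_\beta),\qquad \Gamma(I)=\tfrac12\big\langle\widehat G(X_I,\alpha)-\widehat G(X_I,\beta),X_\beta-X_\alpha\big\rangle.
\end{equation}
\item \emph{Refine.} Divide $\mathcal W$ into $J$ equal intervals. Then, $J$ times, bisect an interval with the largest $\Gamma$. Solve every node and test every interval that appears. Among the $J+1$ partitions obtained, keep one for which $\max_I\Gamma(I)$ is smallest.
\item \emph{Play.} For $lQ<k\le\min\{(l+1)Q,T\}$, play $x_k=X_I$, where $I$ is an interval of the kept partition that contains $k/T$.
\end{itemize}
There are $2J+1$ nodes and $3J$ tests, hence $(2J+1)m+6J\le Q/p$ predicted gradients. So each round uses at most one gradient and one proximal step.

\begin{theorem}[Tracking error]\label{thm2}
Let Assumption 3 hold with $p\ge2$, and let $T$ be so large that $pQ<T/2$. If all gradient errors have norm at most $\bar e$ and all proximal errors are at most $\bar\epsilon$, then the stored version satisfies
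\[
\TE_T\le\max_{pQ<k\le T}F_k(x_k)=O\big(T^{-\frac{2p}{2p+1}}+\bar e+\bar\epsilon\big).
\]
If $\bar e=0$, the same bound holds for the current version.
\end{theorem}

The lower bounds hold in a more generous model. An \emph{$N$-call algorithm} may be randomized and may perform unlimited computation. In round $k$ it makes at most $N$ adaptive calls, and then it chooses $x_k\in\Omega$. A call specifies $x\in\Omega$ and $t\in[0,k/T]$, and returns $g(x,t)$ and $\nabla g(x,t)$ exactly.

\begin{theorem}[Optimality]\label{thm3}
Fix integers $p,N\ge1$. There is $c=c(p,N)>0$ such that the following holds for all large $T$ and all $n$ exceeding a polynomial in $T$. Let $\Omega$ be the ball of radius $4$ about the origin, let $h=0$, and take any $N$-call algorithm.
\begin{enumerate}
\item For every $\Sigma\in[4,\infty]$ there is a cost $g$, affine in $t$ and satisfying Assumption 3 with $L=K=1$, together with minimizers satisfying $\Sigma_T\le\Sigma$, such that
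\[
\mathbb E R_T\ge c\min\{1,\Sigma^{2/3}T^{-1/3}\},
\]
even though the algorithm is given $x_0=x_0^*$.
\item There is a cost $g$ satisfying Assumption 3 of order $p$ with $L=K=1$ such that
\[
\max_{T/2\le k\le T}\mathbb E F_k(x_k)\ge c\,T^{-\frac{2p}{2p+1}}.
\]
\end{enumerate}
In both cases only the linear part of $g$ depends on time.
\end{theorem}

These results settle the dimension-free rates. We do not determine the rates in fixed dimension, or the best tracking error under an additional bound on $\Sigma_T$.

\section{Technical lemmas}

We begin with the usual estimate for one accelerated step, with errors included. Put $\eta_k=D\|e_k\|+M\epsilon_k$.

\begin{lemma}\label{step}
For any $\theta_k\in(0,1]$ and $u\in\Omega$, one step of \eqref{alg} satisfies
\[
F_k(x_k)\le(1-\theta_k)F_k(x_{k-1})+\theta_kF_k(u)+\theta_k^2\bar L\big[V_\omega(u,v_{k-1})-V_\omega(u,v_k)\big]+\theta_k\eta_k.
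\]
\end{lemma}

\begin{proof}
Write $\theta=\theta_k$. The function $\ell(x)=g_k(y_k)+\langle\nabla g_k(y_k),x-y_k\rangle+h_k(x)$ is convex and lies below $f_k$. Since $x_k-y_k=\theta(v_k-v_{k-1})$, we have
\begin{equation}\label{s1}
\begin{split}
f_k(x_k)&\le\ell(x_k)+\tfrac12L\theta^2\|v_k-v_{k-1}\|^2\\
&\le(1-\theta)f_k(x_{k-1})+\theta\big[\ell(v_k)+\theta\bar LV_\omega(v_k,v_{k-1})\big].
\end{split}
\end{equation}
Define
\[
\begin{split}
\Phi(v)&=\ell(v)+\theta\bar L\langle\nabla\omega(v)-\nabla\omega(v_{k-1}),v-u\rangle\\
&=\ell(v)+\theta\bar L\big[V_\omega(v,v_{k-1})+V_\omega(u,v)-V_\omega(u,v_{k-1})\big].
\end{split}
\]
The optimality condition for the exact minimizer $\hat v$ in \eqref{alg} reads $\Phi(\hat v)\le\ell(u)+\langle e_k,u-\hat v\rangle$. The first expression for $\Phi$ shows that it is $M$-Lipschitz on $\Omega$. Hence $\Phi(v_k)\le f_k(u)+\eta_k$. Insert this in \eqref{s1}, using the second expression, and subtract $f_k(x_k^*)$.
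\end{proof}

\begin{lemma}\label{rec}
Let $\theta_j=2/(j+1)$. Suppose that nonnegative numbers $r_j,U_j,b_j$ satisfy $r_j\le(1-\theta_j)r_{j-1}+\theta_j^2(U_{j-1}-U_j)+b_j$ for $1\le j\le k$. Then
\[
r_k\le\theta_k^2\Big(U_0+\sum_{j=1}^k\frac{b_j}{\theta_j^2}\Big).
\]
\end{lemma}

\begin{proof}
Divide by $\theta_j^2$ and sum, using $\theta_1=1$ and $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$.
\end{proof}

The next lemma takes the place of regularity of the minimizers. It says that a nearly optimal point deteriorates slowly, except at times whose total weight is small. Inequality \eqref{v2} is a discrete analogue of Glaeser's inequality for nonnegative functions \cite{Gl}.

\begin{lemma}\label{var}
There are numbers $\rho_k\ge0$, $k\in\mathbb Z$, with $\sum_k\rho_k\le W_T$, such that for all $x\in\Omega$, $l\ge1$ and $j\le k$,
\begin{align}
F_{k+1}(x)+F_{k-1}(x)&\le2F_k(x)+\rho_k,\label{v1}\\
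F_k(x)-F_{k-1}(x)&\le\min\Big\{W_T,\ \frac1lF_{k-1}(x)+\sum_{i=k-l}^{k-1}\rho_i\Big\},\label{v2}\\
F_k(x_j^*)&\le(k-j)\sum_{i=j}^{k-1}\rho_i.\label{v3}
\end{align}
\end{lemma}

\begin{proof}
Let $\psi_k=F_{k+1}-2F_k+F_{k-1}$ and $\rho_k=\sup_\Omega\psi_k$. Then \eqref{v1} holds, $\rho_k\ge\psi_k(x_k^*)\ge0$, and $\rho_k=0$ unless $0\le k\le T$. The function $\psi_k$ differs from $f_{k+1}-2f_k+f_{k-1}$ by a constant. Moreover $\sum_k\psi_k=0$, by telescoping. Therefore
\[
\sum_k\rho_k\le\sum_k\big(\psi_k(x_0)+\osc\psi_k\big)=W_T.
\]

Put $d_k=F_k(x)-F_{k-1}(x)$. By \eqref{v1},
\[
d_k\le d_j+\sum_{i=j}^{k-1}\rho_i\qquad(j\le k).
\]
Taking $j\le0$, where $d_j=0$, gives $d_k\le W_T$. Averaging over $k-l\le j\le k-1$ gives the other bound in \eqref{v2}, because these $d_j$ sum to $F_{k-1}(x)-F_{k-l-1}(x)\le F_{k-1}(x)$. Finally, for $x=x_j^*$ we have $d_j\le0$ and $F_k(x)=d_{j+1}+\dots+d_k$, which gives \eqref{v3}.
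\end{proof}

Under Assumption 3 with $p\ge2$, put $A=KD$ and $F(x,t)=f(x,t)-\min_\Omega f(\cdot,t)$. Integrating $\nabla g$ along the segment from $u$ to $x$ shows that
\begin{equation}\label{dt}
\big|\partial_t^j\big(f(x,t)-f(u,t)\big)\big|\le A\qquad(x,u\in\Omega,\ j=1,2).
\end{equation}
Suppose that $f$ is sampled with constant spacing $\Delta$ on a subinterval of $[0,1]$. By \eqref{dt}, the two end terms of \eqref{W} are at most $A\Delta$ each. There are at most $1/\Delta$ other terms, and each is at most $A\Delta^2$. Hence
\begin{equation}\label{Wsm}
\text{the second variation of the sampled sequence is at most }3A\Delta.
\end{equation}

The last lemma explains the test \eqref{test}. Two gradients either certify one point for a whole interval, or show that the solutions at its ends are not interchangeable.

\begin{lemma}\label{mid}
Let Assumption 3 hold with $p\ge2$. For $0\le\alpha<\beta\le1$ and $x,x'\in\Omega$, put $\bar x=(x+x')/2$ and $\Gamma_0=\frac12\langle\nabla g(\bar x,\alpha)-\nabla g(\bar x,\beta),x'-x\rangle$. Then
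\begin{align}
\Gamma_0&\le F(x',\alpha)+F(x,\beta),\label{m1}\\
F(\bar x,t)&\le F(x,\alpha)+F(x',\beta)+\Gamma_0+\tfrac18A(\beta-\alpha)^2\qquad(\alpha\le t\le\beta).\label{m2}
\end{align}
\end{lemma}

\begin{proof}
Use the tangent inequalities for $g(\cdot,\alpha)$ and $g(\cdot,\beta)$ at $\bar x$, together with $h(x)+h(x')\ge2h(\bar x)$. They give
\begin{align*}
F(x',\alpha)+F(x,\beta)&\ge F(\bar x,\alpha)+F(\bar x,\beta)+\Gamma_0,\\
F(x,\alpha)+F(x',\beta)&\ge F(\bar x,\alpha)+F(\bar x,\beta)-\Gamma_0.
\end{align*}
The first inequality implies \eqref{m1}. Now let $u$ minimize $f(\cdot,t)$. By \eqref{dt}, the function $f(\bar x,\cdot)-f(u,\cdot)$ exceeds its linear interpolant on $[\alpha,\beta]$ by at most $A(\beta-\alpha)^2/8$. Its two endpoint values are each at most $F(\bar x,\alpha)+F(\bar x,\beta)$. So the second inequality implies \eqref{m2}.
\end{proof}

\section{Proofs of main results}

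\subsection{Proof of Theorem \ref{thm1}}
Write $r_k=F_k(x_k)$, $U_0=\bar LV_\omega(x_0^*,x_0)$ and $k_0=2m-1$.

For $k\le\min\{k_0,T\}$ we have $\theta_k=2/(k+1)$. Apply Lemma \ref{step} with $u=x_0^*$. Lemma \ref{var} gives $F_k(x_{k-1})\le r_{k-1}+W_T$ and $\theta_kF_k(x_0^*)\le2W_T$. Thus Lemma \ref{rec} applies with $b_j=3W_T+\theta_j\eta_j$, and
\begin{equation}\label{warm}
r_k\le\theta_k^2U_0+3kW_T+\theta_k^2\sum_{j\le k}\frac{\eta_j}{\theta_j}.
\end{equation}
Since $\sum_{k\ge1}4/(k+1)^2\le3$ and $\sum_{k\ge j}4/(k+1)^2\le8/(j+1)$, it follows that
\begin{equation}\label{ph1}
\sum_{k=1}^{\min\{k_0,T\}}r_k\le3U_0+6m^2W_T+4\sum_{j=1}^{\min\{k_0,T\}}\eta_j.
\end{equation}
As $U_0\le\frac12\kappa L\|x_0-x_0^*\|^2$, this proves \eqref{reg} when $T\le k_0$. So assume $T>k_0$. Then \eqref{warm} also gives
\begin{equation}\label{ph1b}
2m\,r_{k_0}\le2U_0+12m^2W_T+2\sum_{j\le k_0}\eta_j.
\end{equation}

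For $k>k_0$ we have $\theta_k=1/m$. Let $u_k\in\Omega$ be arbitrary. Combine Lemma \ref{step} with \eqref{v2} for $l=2m$, and note that $(1-\frac1m)(1+\frac1{2m})\le1-\frac1{2m}$. This yields
\[
\begin{split}
2m\,r_k\le{}&(2m-1)r_{k-1}+2m\sum_{i=k-2m}^{k-1}\rho_i+2F_k(u_k)\\
&+\frac{2\bar L}{m}\big[V_\omega(u_k,v_{k-1})-V_\omega(u_k,v_k)\big]+2\eta_k.
\end{split}
\]
We sum over $k_0<k\le T$. Each $\rho_i$ occurs at most $2m$ times. On $\Omega$, the divergence $V_\omega$ is at most $G_\omega D^2/2$ and is $G_\omega D$-Lipschitz in its first argument. Adding \eqref{ph1} and using \eqref{ph1b}, we obtain
\[
R_T\le5U_0+22m^2W_T+2\sum_{k=1}^TF_k(u_k)+\frac{\kappa LD}{m}\Big(D+2\sum_{k=2}^T\|u_k-u_{k-1}\|\Big)+6\sum_{k=1}^T\eta_k.
\]

We make two choices of $u_k$. For $u_k=x_k^*$, the first sum vanishes and the path length is at most $\Sigma_T$. For $u_k=x^*_{m\lfloor k/m\rfloor}$, the path length is at most $DT/m$, and \eqref{v3} applied on each block of length $m$ gives $\sum_kF_k(u_k)\le m^2W_T$. This proves \eqref{reg}.

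Under Assumption 3, \eqref{Wsm} gives $W_T\le3A/T$. The terms of \eqref{reg} that depend on $m$ are then $O(m^2/T+1/m+\min\{\Sigma/m,T/m^2\})$. The stated choice of $m$ gives \eqref{reg2}. \qed

\subsection{Proof of Theorem \ref{thm2}}
Fix a window $\mathcal W$. In both versions $|t-t_i|\le(i+1)H$ for $t\in\mathcal W$. The Lagrange remainder formula, applied to $\langle\nabla g(y,\cdot),u\rangle$ for unit vectors $u$, bounds the interpolation error by $(p+1)KH^p$. In the stored version the nodes are $H$ apart, so each Lagrange weight has modulus at most $(p+1)^{p-1}$. In both cases of the theorem, therefore,
\[
\|\widehat G(y,t)-\nabla g(y,t)\|\le\zeta:=(p+1)KH^p+(p+1)^p\bar e.
\]
At a node $t$, apply Lemmas \ref{step} and \ref{rec} with $u$ a minimizer of $f(\cdot,t)$. Since $\theta_m^2\sum_{j\le m}1/\theta_j\le2$, we get
\begin{equation}\label{delta}
F(X_t,t)\le\delta:=\frac{2\kappa LD^2}{m^2}+2(D\zeta+M\bar\epsilon).
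\end{equation}

We claim that
\begin{equation}\label{budget}
\sum_{I\text{ tested}}\big(\Gamma(I)-4\delta-D\zeta\big)_+\le\frac{12AH}{J}.
\end{equation}
Every tested interval is a cell of the uniform grid on $\mathcal W$ with spacing $\Delta_d=|\mathcal W|/(2^dJ)$, for some $d\ge0$. Fix $d$, and apply Lemma \ref{var} to the losses sampled on this whole grid. By \eqref{Wsm}, the resulting numbers $\rho_j$ sum to at most $3A\Delta_d$. If $I=[\alpha,\beta]$ is the $j$-th cell and is tested, then \eqref{v1} and \eqref{delta} give
\[
F(X_\alpha,\beta)\le2\delta+\rho_{j-1},\qquad F(X_\beta,\alpha)\le2\delta+\rho_j.
\]
The test $\Gamma(I)$ differs from the corresponding exact quantity $\Gamma_0$ by at most $D\zeta$. So \eqref{m1} yields $\Gamma(I)\le4\delta+D\zeta+\rho_{j-1}+\rho_j$. Level $d$ thus contributes at most $6A\Delta_d$ to the left side of \eqref{budget}. Summing over $d$ proves the claim.

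From each of the first $J$ partitions take the interval that was bisected, and from the last take an interval with the largest $\Gamma$. These $J+1$ intervals are distinct, and each maximizes $\Gamma$ in its partition. By \eqref{budget}, one of them satisfies
\[
\Gamma(I)\le4\delta+D\zeta+\frac{12AH}{J^2}.
\]
Hence so does every interval $I$ of the kept partition. Such an interval has length at most $H/J$, and $H\le1$. By \eqref{m2},
\[
F(X_I,t)\le6\delta+2D\zeta+\frac{13AH}{J^2}=O\Big(\frac1{m^2}+H^p+\frac H{J^2}+\bar e+\bar\epsilon\Big)\qquad(t\in I).
\]
By \eqref{par} we have $H=O(T^{-2/(2p+1)})$, so each of the first three terms is $O(T^{-2p/(2p+1)})$. \qed

\subsection{Proof of Theorem \ref{thm3}}
We place $J$ hard problems on different tangents of a parabola. A moving linear term makes them relevant one after another, while a call makes progress on at most one of them. A further hidden direction conceals all of them until shortly before they are needed.

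Let $H\in(0,1]$, and let $J$ and $q$ be positive integers such that $q$ divides $J$ and
\begin{equation}\label{cond}
8J\le HT,\qquad 98N^2qH^3T^2\le J^4.
\end{equation}
Set
\[
m=\Big\lceil\frac{6NHT}{J}\Big\rceil,\qquad\gamma=\frac{H}{16J^2},\qquad\tau=\frac1{16m\sqrt{qm}}.
\]
Then $m\le7NHT/J$, so \eqref{cond} gives $32\gamma qm^2\le1$.

Let $w_0$ and $w_{ij}$, for $1\le i\le J$ and $1\le j\le m$, be orthonormal vectors in $\R^{n-1}$. For $y=(s,z)\in\R\times\R^{n-1}$, write $b=\langle w_0,z\rangle$ and
\[
\ell_{ij}(y)=\gamma\Big(4b-2-\frac jm-2\sqrt{qm}\,\langle w_{ij},z\rangle\Big)-\frac H2\Big(s-\frac iJ\Big)^2.
\]
For a set $S$ of pairs $(i,j)$, define
\[
\phi_S(y)=\frac H2s^2+\max\Big\{0,\max_{(i,j)\in S}\ell_{ij}(y)\Big\}\quad\text{if }0\le s\le1\text{ and }b\le1,
\]
and $\phi_S(y)=+\infty$ otherwise. This function is closed and convex, because each $\frac H2s^2+\ell_{ij}$ is affine. Let $y_S(x)$ be the minimizer of $\phi_S(y)+\frac12\|x-y\|^2$. We omit $S$ when it contains all pairs.

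The Moreau envelope $\Psi(x)=\min_y\{\phi(y)+\frac12\|x-y\|^2\}$ is convex, and its gradient $x-y(x)$ is $1$-Lipschitz. Our cost is
\begin{equation}\label{hard}
g(x,t)=\Psi(x)-\langle a(t),x\rangle,\qquad a(t)=\big(t-1+H,\ 4\gamma\chi(t)w_0\big).
\end{equation}
Here $\chi(t)=\chi_0((t-1+2H)/H)$, where $\chi_0:\R\to[0,1]$ is a fixed smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

We say that a point $x$ \emph{misses} a vector $w\in\R^{n-1}$ if $|\langle(0,w),x\rangle|\le\tau$. Suppose that $x$ misses $w_{ij}$, and let $y=(s,z)=y_S(x)$ for any $S$. The function $\phi_S$ is $2\gamma\sqrt{qm}$-Lipschitz along the direction $(0,w_{ij})$, and $x-y\in\partial\phi_S(y)$. Hence $|\langle w_{ij},z\rangle|\le\tau+2\gamma\sqrt{qm}$, which gives
\begin{equation}\label{near}
\Big|\ell_{ij}(y)-\gamma\Big(4b-2-\frac jm\Big)+\frac H2\Big(s-\frac iJ\Big)^2\Big|\le\frac\gamma{4m}.
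\end{equation}
Consider the disjoint intervals $Z_i=\{s:|s-i/J|<1/(2J)\}$. Since $b\le1$ and $H/(8J^2)=2\gamma$, we deduce from \eqref{near} that
\begin{equation}\label{zone}
\ell_{ij}(y)<0\quad\text{unless }s\in Z_i.
\end{equation}

Split $\{1,\dots,J\}$ into $J/q$ groups of $q$ consecutive indices. For each group $C$, define the unit vector $z_C=(qm)^{-1/2}\sum_{i\in C}\sum_jw_{ij}$.

\begin{lemma}\label{gap}
Let $t=1-H+H\xi$ with $0\le\xi\le1$.
\begin{enumerate}
\item If the group $C$ contains an index nearest to $J\xi$, then $(\xi,w_0+z_C)+a(t)$ lies in $\Omega$ and minimizes $g(\cdot,t)$. For $\xi=0$, the same is true of $(0,w_0)+a(t)$.
\item If $|\xi-i/J|\le1/(8J)$ and $x\in\Omega$ misses $w_{im}$, then $F(x,t)\ge\gamma/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $a(t)=(H\xi,4\gamma w_0)$. Completing squares shows that, up to a term independent of $x$, the cost $g(x,t)$ equals
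\begin{equation}\label{sq}
\min_{0\le s\le1,\ b\le1}\Big\{\frac H2(s-\xi)^2+4\gamma(1-b)+\max\{0,\max_{i,j}\ell_{ij}(y)\}+\frac12\|x-y-a(t)\|^2\Big\},
\end{equation}
and the minimum is attained at $y(x)$. All four terms are nonnegative.

Take $y=(\xi,w_0+z_C)$. For $i\in C$ we have $\ell_{ij}(y)\le-\gamma j/m$. For $i\notin C$ we have $\xi\notin Z_i$, so again $\ell_{ij}(y)<0$. Thus all four terms vanish when $x=y+a(t)$. The same holds for $y=(0,w_0)$ when $\xi=0$. These points $x$ have norm at most $\sqrt3+\sqrt2<4$. This proves (1), and it shows that \eqref{sq} equals $F(x,t)$.

For (2), let $y=y(x)$ and $Y=\frac H2(s-\xi)^2$. Then $F(x,t)\ge Y$. Also
\[
\frac H2\Big(s-\frac iJ\Big)^2\le2Y+H\Big(\xi-\frac iJ\Big)^2\le2Y+\frac\gamma4.
\]
So \eqref{near} gives
\[
F(x,t)\ge Y+4\gamma(1-b)+\ell_{im}(y)\ge Y+\frac{3\gamma}4-2Y-\frac\gamma4=\frac\gamma2-Y.
\]
Adding the two lower bounds proves (2).
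\end{proof}

\begin{lemma}\label{info}
Assume \eqref{cond}, and let $n\ge1+Jm+32(N+1)T(Jm+1)/\tau^2$. For every $N$-call algorithm, the vectors $w_0,w_{ij}$ can be chosen so that
\[
\mathbb E\sum_{k:\ 1-H<k/T\le1}F_k(x_k)\ge\frac{\gamma HT}{256}.
\]
If $H=1$, this remains true when the algorithm is told $w_0$ at the start.
\end{lemma}

\begin{proof}
Choose the orthonormal family uniformly at random. We first run the algorithm against a simulated oracle, which reveals the vectors one at a time.

In rounds with $k/T\le1-2H$, every permitted call has $\chi(t)=0$. The oracle answers with $\phi$ replaced by the function $\phi^\circ$ that equals $\frac H2s^2$ for $0\le s\le1$ and $+\infty$ otherwise. These answers involve none of the vectors. After these rounds $w_0$ is revealed; if $H=1$, this happens at the start.

From then on, the oracle keeps the set $S=\{(i,j):j\le n_i\}$ of revealed pairs, where initially all $n_i=0$. On a call at $x$, it computes $y_S(x)$. If the first coordinate of this point lies in some $Z_i$ with $n_i<m$, the oracle reveals $w_{i,n_i+1}$ and puts $S'=S\cup\{(i,n_i+1)\}$. Otherwise it puts $S'=S$. It answers with $\phi$ replaced by $\phi_{S'}$, and then replaces $S$ by $S'$.

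\emph{The answer is correct if $x$ misses all vectors hidden before the call.} In each case the oracle uses a minorant of $\phi$. It suffices to show that this minorant agrees with $\phi$ at its own proximal point. Indeed, the two proximal points then coincide, and so do the values and gradients of the two envelopes.

The proximal point of $\phi^\circ$ has the same $z$-component as $x$. There $|b|\le\tau\le1/16$ and all $\ell_{ij}$ are negative, as required. In the later rounds, if $S'=S$, all omitted $\ell_{ij}$ are negative at $y_S(x)$ by \eqref{zone}.

Suppose finally that $S'=S\cup\{(i,j)\}$, and let $y'=y_{S'}(x)$. We check that the first coordinate of $y'$ lies in $Z_i$. If $\ell_{ij}(y')\ge0$, this follows from \eqref{zone}. If $\ell_{ij}(y')<0$, then $\phi_{S'}=\phi_S$ near $y'$, so $y'=y_S(x)$ by convexity, and it follows from the choice of $i$. By \eqref{zone}, all omitted functions with first index different from $i$ are therefore negative at $y'$. The remaining omitted functions are $\ell_{ij'}$ with $j'>j$, and \eqref{near} gives $\ell_{ij'}(y')<\ell_{ij}(y')$. Thus $\phi(y')=\phi_{S'}(y')$.

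\emph{With probability at least $1/2$, all calls and decisions miss the vectors hidden at that moment.} In the simulated run, the next point and the label of the next revealed vector depend only on the random seed and on the vectors already revealed. Conditionally on these data, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $n-1-Jm$. Points of $\Omega$ have norm at most $4$. By Chebyshev's inequality, a given point fails to miss a given hidden vector with probability at most $16/(\tau^2(n-1-Jm))$. There are at most $(N+1)T$ points and $Jm+1$ vectors, so a union bound proves the assertion.

On this event the simulated run and the true run coincide. After $w_0$ is revealed, at most $N(2HT+1)\le3NHT\le Jm/2$ calls are made. Hence $w_{im}$ stays hidden to the end for at least $J/2$ indices $i$. For each such $i$, at least $\lfloor HT/(8J)\rfloor\ge HT/(16J)$ sampling times have $i/J-1/(8J)\le\xi\le i/J$. By Lemma \ref{gap}(2), at least $HT/32$ rounds in the sum have $F_k(x_k)\ge\gamma/4$.

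This proves the bound on average over the orthonormal family, and therefore for some fixed family.
\end{proof}

It remains to choose the parameters. Below, $\asymp$ hides constants depending only on $p$ and $N$. In both cases the dimension required by Lemma \ref{info} is bounded by a polynomial in $T$.

For part (1), take
\[
H=1,\qquad \nu=\big\lfloor\min\{\Sigma/4,\sqrt T\}\big\rfloor,\qquad q=\big\lceil(98N^2T^2/\nu^4)^{1/3}\big\rceil,\qquad J=\nu q.
\]
Then $J\asymp T^{2/3}\nu^{-1/3}$, and \eqref{cond} holds for large $T$. On $[0,1]$ we have $\chi=1$ and $a(t)=(t,4\gamma w_0)$. So $g$ is affine in $t$, and $L=K=1$.

Choose the minimizers of Lemma \ref{gap}(1), with $x_0^*=(0,(1+4\gamma)w_0)$. This point depends only on $w_0$. The first coordinate of the minimizers travels a distance $2$. The other component makes at most $\nu$ jumps, each of length at most $\sqrt2$. Hence $\Sigma_T\le2+\sqrt2\,\nu\le\Sigma$. Lemma \ref{info} now gives
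\[
\mathbb ER_T\ge\frac{\gamma T}{256}\asymp\nu^{2/3}T^{-1/3}\asymp\min\{1,\Sigma^{2/3}T^{-1/3}\}.
\]

For part (2), take
\[
H=T^{-\frac2{2p+1}},\qquad q=1,\qquad J=\big\lceil(98N^2H^3T^2)^{1/4}\big\rceil.
\]
Then $J\asymp T^{(p-1)/(2p+1)}$ and $HT=T^{(2p-1)/(2p+1)}$. So \eqref{cond} holds and $H\le1/2$ when $T$ is large. Moreover
\[
\gamma\asymp T^{-\frac{2p}{2p+1}}=H^p.
\]
For $1\le j\le p$ it follows that
\[
\|\partial_t^j\nabla g\|\le1+4\gamma H^{-j}\|\chi_0^{(j)}\|_\infty\le C(p,N).
\]
The sum in Lemma \ref{info} has at most $2HT$ terms, all with $k\ge T/2$. One of them has $\mathbb EF_k(x_k)\ge\gamma/512$. Dividing the costs by the known constant $C(p,N)\ge1$ does not affect the argument and ensures $L=K=1$. \qed

\section{Examples}

The first example shows that the gap between \eqref{cly} and \eqref{reg2} comes from the algorithm \eqref{md} itself, and cannot be closed by a better analysis.

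\begin{example}
Let $T\ge3$, let $1\le l\le T^{1/3}$ be an integer, and take $\Omega=[-1,1]^2$, $h=0$ and
\[
g((u,v),t)=\frac l{2T}\,u\sin(2\pi lt)+\frac{v^2}2.
\]
Assumption 3 holds with $p=2$, $L=1$ and $K=2\pi^2$. The origin minimizes $f_0$, and the minimizers can be chosen with $\Sigma_T\le4l$.

Run \eqref{md} exactly from the origin, with $\omega=\frac12\|\cdot\|^2$ and any step size $\lambda\le2$. The partial sums of $\sin(2\pi lk/T)$ have modulus at most $1/\sin(\pi l/T)\le T/(2l)$. So the first coordinate of every iterate has modulus at most $1/2$, and
\[
R_T\ge\frac l{4T}\sum_{k=1}^T\sin^2\frac{2\pi lk}{T}=\frac l8.
\]
In contrast, Theorem \ref{thm1} gives $R_T=O(l^{2/3}T^{-1/3})$ for \eqref{alg}. When $l=\lfloor T^{1/3}\rfloor$, the first regret grows at least like $T^{1/3}$, while the second is $O(T^{-1/9})$.
\end{example}

\begin{example}
In the foreground-background separation problem of \cite{CLY}, a data matrix $Y(t)$ is split into a low-rank part $X$ and a sparse part $S$. Without ridge terms, the cost is
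\[
g((X,S),t)=\|Y(t)-X-S\|_F^2,\qquad h(X,S)=\lambda_1\|X\|_*+\lambda_2\|S\|_1.
\]
We consider it on a Frobenius ball. It is not strongly convex, and its minimizers need not be smooth in $t$. However,
\[
\partial_t^j\nabla g=-2\big(Y^{(j)}(t),Y^{(j)}(t)\big).
\]
So Assumption 3 holds whenever the data have $p$ bounded derivatives. For $p\ge2$, Theorems \ref{thm1} and \ref{thm2} apply with no hypothesis on the minimizers. An approximate singular value decomposition enters only through the proximal errors $P_T$ and $\bar\epsilon$.
\end{example}

\end{document}
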